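# Multiple Instance Regression with Perturbed Bags and a Random Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper locates a computational threshold for multiple instance regression with arbitrarily dependent instances. An adversary builds bags of $m$ instances in $\mathbb{R}^d$, with second moment at most the identity, and chooses the primary instances. Each bag is translated by Gaussian noise of scale $\rho$, and the target hyperplane is drawn independently from an isotropic Gaussian. We show that (1) a convex program attains mean squared error $O(m/(\rho^2d))$ in polynomial time from polynomially many bags, and (2) if the continuous learning with errors problem is hard, no polynomial time learner improves on $\min\{1,m/(\rho^2d)\}$ by a factor $d^{\varepsilon}$. The second result needs $m\ge d^\varepsilon$, $\rho\le 1/3$, polynomially bounded parameters and at least inverse polynomial label noise. We also show that, in this model, the best fit conjecture of Ray and Page holds for small label noise and can fail at every fixed noise level.

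## 1. Introduction

In a multiple instance problem (Dietterich et al., 1997), a label is attached to a *bag* of attribute vectors, and the learner is not told which vector produced it. A molecule, for example, has many conformations but only one measured activity. Ray and Page (2001) formulated the real valued version, in which the label is a noisy linear function of one hidden *primary* instance. They proved that fitting one instance from each bag is NP-complete. They conjectured that the best fitting hyperplane is nevertheless close to the ideal one in most situations. They also found that their EM algorithm lost most of its advantage over ordinary regression when the instances of a bag were highly correlated.

Later theory has concentrated on two extremes. For worst case data, even an approximate fit is NP-hard to find (Chauhan et al., 2024). For independent Gaussian instances with a uniformly random primary, there is an efficient algorithm (Gupta & Saket, 2025). The case that troubled Ray and Page lies in between. The conformations of a molecule depend on one another in ways we cannot model, and we do not know how the primary one is selected.

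We study this case with two goals. The first is to decide whether an efficient learner needs any model of the inside of a bag. We show that in high dimension it does not, provided that each bag as a whole is slightly displaced at random and the hyperplane is random. The same algorithm handles labels given by a primary instance, a weighted mean, a median or a maximum. The second goal is to find where efficient learning stops. Under a standard lattice-based assumption, our error bound is essentially the best possible in polynomial time, and the threshold lies near $m=\rho^2d$.

## 2. Task Definition

There are $n$ **bags**, each with $m$ **instances** in $\mathbb{R}^d$, where $n\ge d\ge2$. Smaller bags can be padded by repeating an instance. Fix $0<\rho\le1$ and $\sigma\ge0$. The data are generated in four steps.

1. An adversary chooses vectors $\mu_{ij}$ with
$$\frac1{nm}\sum_{i,j}\mu_{ij}\mu_{ij}^{\top}\preceq I. \tag{1}$$
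2. Each bag is translated: $x_{ij}=\mu_{ij}+\rho g_i$, with independent $g_i\sim N(0,I)$.
3. Having seen the translations, the adversary chooses a **pooling rule** $\Phi_i:\mathbb{R}^m\to\mathbb{R}$ for each bag.
4. A hyperplane $b\sim N(0,I/d)$ and noise variables $\xi_i\sim N(0,1)$ are drawn independently, and
$$y_i=\Phi_i(x_{i1}\cdot b,\dots,x_{im}\cdot b)+\sigma\xi_i .$$

Every data set satisfies (1) after whitening. The model asks that the translations and the hyperplane be isotropic in those coordinates. The differences between instances of a bag are not perturbed at all. Since $\mathbb{E}\|b\|^2=1$, the trivial estimate $0$ has mean squared error one.

A pooling rule is any function that is nondecreasing in each argument and satisfies $\Phi(z+\lambda\mathbf 1)=\Phi(z)+\lambda$. The task of Ray and Page is the case of **primary instance rules**, $\Phi_i(z)=z_{p_i}$. Weighted means and order statistics are also pooling rules.

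The learner receives the $x_{ij}$, the $y_i$, the number $\sigma$, and the **offsets** $\bar y_i=\mathbb{E}_b\,\Phi_i(x_{i1}\cdot b,\dots,x_{im}\cdot b)$. It is not told the rules. For primary instance rules, weighted means and medians the offsets are zero, so they carry no information. For a known rule such as the maximum they can be simulated (Section 3).

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

**Theorem 1** *There is a polynomial time learner which, against every adversary in this model, satisfies*
$$\mathbb{E}\|\hat b-b\|^2\le C\left(\frac{m}{\rho^2d}+\frac{(m\log d+\sigma^2)\,d}{\rho^2n}\right).$$

For fixed $m$, $\rho$ and $\sigma$, the error therefore tends to zero as $d$ grows, with a number of bags nearly linear in $d$. The first term does not decrease with $n$. Our second theorem says that this term is essentially unavoidable.

A *continuous learning with errors* (CLWE) sample is a pair $(q,\ \gamma\,q\cdot w+e \bmod 1)$. Here $q\sim N(0,I_k)$, $e\sim N(0,\beta^2)$, and $w$ is a uniformly random unit vector shared by all samples. The **CLWE assumption** concerns $\gamma=2\sqrt k$ and $\beta=k^{-\alpha}$, for any constant $\alpha>0$. It states that no polynomial time algorithm distinguishes such samples, with constant advantage, from pairs whose second entry is independent and uniform. If it fails, then worst case lattice problems can be approximated within polynomial factors in quantum polynomial time (Bruna et al., 2021).

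**Theorem 2** *Fix $0<\varepsilon<1$. Let $m,n,\rho,\sigma$ be efficiently computable functions of $d$, with $m\ge d^\varepsilon$, $\rho\le1/3$, and $m,n,1/\rho,\sigma,1/\sigma$ polynomially bounded. Under the CLWE assumption, no polynomial time learner satisfies*
$$\mathbb{E}\|\hat b-b\|^2\le d^{-\varepsilon}\min\Big\{1,\frac m{\rho^2d}\Big\}$$
*against every adversary for all large $d$. This holds even for primary instance rules chosen before the translations.*

In this range of parameters, with a sufficiently large polynomial number of bags, the two theorems determine the optimal polynomial time error up to an arbitrarily small power of $d$.

Light tails remove almost all of the dependence on $m$. Call the bags **sub-Gaussian** if, in place of step 1, they are drawn independently of one another and $(\mathbb{E}|\mu_{ij}\cdot v|^p)^{1/p}\le\sqrt p$ for all unit $v$ and all $p\ge1$. Dependence within a bag remains arbitrary.

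**Theorem 3** *For sub-Gaussian bags, every integer $t\ge1$ and $n\ge d^{4t}$, a learner running in time polynomial in $n$ and $m$ satisfies*
$$\mathbb{E}\|\hat b-b\|^2\le C\left(\frac{t^2m^{1/t}}{\rho^2d}+\frac{\sigma^2d}{\rho^2n}\right).$$
*Theorem 2 holds for sub-Gaussian bags with $1/(\rho^2d)$ in place of $m/(\rho^2d)$.*

We turn next to Conjecture 1 of Ray and Page. A **best fit** hyperplane is a minimizer of $\sum_i\min_j(y_i-x_{ij}\cdot v)^2$ over $v$.

**Theorem 4** *Consider primary instance rules.*

*(a) If $n\ge Cd\log(nm)$, then with probability at least $1-2e^{-cn}$ every best fit hyperplane is within $16m^2\sigma/\rho$ of $b$.*

*(b) For every $\sigma>0$ there is $\delta>0$, independent of $d$ and $\rho$, with the following property. There is an adversary with $m=2$ such that, whenever $1/2\le\|b\|\le2$, almost surely every best fit hyperplane is at least $\delta$ away from $b$ for all large $n$.*

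Part (a) shows that for very small $\sigma$ the obstacle in Theorem 2 is purely computational. Part (b) shows that, in high dimension, the learner of Theorem 1 can be far more accurate than an exact solution of the NP-hard fitting problem.

Finally, if the instances are perturbed separately, the noiseless problem can be solved exactly. We have not optimized the exponents.

**Theorem 5** *Replace step 2 by $x_{ij}=\mu_{ij}+\rho g_{ij}$ with independent $g_{ij}\sim N(0,I)$. Suppose that $\sigma=0$ and that each rule always returns one of its arguments. If $d\ge C(m/\rho)^{28}$ and $n\ge d^3$, a polynomial time learner recovers $b$ exactly with probability at least $0.9$.*

## 3. Algorithm

Translating bag $i$ by $\rho g_i$ adds $\rho\,g_i\cdot b$ to its label, whichever rule is in force. This suggests estimating $b$ by the average of $y_ig_i/\rho$. There are two difficulties. The learner cannot separate $g_i$ from the adversary's vectors, and the adversary may correlate its rules with $g_i$. We therefore search for substitute vectors $s_i$, called *instruments*, that work for all rules at once.

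Given $s_i\in\mathbb{R}^d$ and weights $a_i\in[0,2]$ with $\sum_ia_i=n$, put
$$Z_{ij}=s_ix_{ij}^\top-a_iI .$$
Let $A$ be a $d\times d$ matrix of indeterminates. A *pseudoexpectation* of order $t$ is a linear functional $\tilde{\mathbb{E}}$ on forms of degree $2t$ in $A$ that is nonnegative on squares and has $\tilde{\mathbb{E}}\|A\|_F^{2t}=1$. Evaluation at a matrix of unit Frobenius norm is an example. Define
$$\Lambda_t=\max_{\tilde{\mathbb{E}}}\Big(\frac1n\sum_{i,j}\tilde{\mathbb{E}}\langle A,Z_{ij}\rangle^{2t}\Big)^{1/t},\qquad Q=\frac{\Lambda_t}{d}+\frac{1+\sigma^2}{n^2}\sum_i\|s_i\|^2 .$$
Only Theorem 3 uses $t>1$. The quantity $\Lambda_1$ is simply the largest eigenvalue of $\frac1n\sum_{i,j}\mathrm{vec}(Z_{ij})\mathrm{vec}(Z_{ij})^\top$.

> **Input:** An integer $t$, the noise level $\sigma$, and $n$ bags with labels $y_i$ and offsets $\bar y_i$.
> **Output:** A hyperplane.
>
> 1. Without reading the labels, find $(s,a)$ minimizing $Q$ to within $1/d$.
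> 2. **Let** $\hat b=\frac1n\sum_i(y_i-\bar y_i)s_i$.
> 3. **If** exact recovery is not requested, return $\hat b$.
> 4. **For** every bag $i$, let $j_i$ minimize $|y_i-x_{ij}\cdot\hat b|$ over $j$.
> 5. Return the $v$ minimizing $\sum_i|y_i-x_{ij_i}\cdot v|$.
>
> *Figure 1.* Multiple instance regression by instruments.

The value of $Q$ is an error guarantee that the learner can compute, and it is valid for any bags whatever.

**Lemma 6** *Fix any bags, any pooling rules and any feasible $(s,a)$. Then $\mathbb{E}_{b,\xi}\|\hat b-b\|^2\le Q$.*

*Proof.* A pooling rule is 1-Lipschitz in the maximum norm. Convolving it with a narrow Gaussian gives a smooth pooling rule that is uniformly close to it, so we may assume that the rules are smooth. Their gradients are then probability vectors. Let
$$H(b)=\frac1n\sum_i\big(\Phi_i(x_{i1}\cdot b,\dots,x_{im}\cdot b)-\bar y_i\big)s_i-b,$$
so that $\mathbb{E}H=0$. Write $w_{ij}$ for the $j$th partial derivative of $\Phi_i$ at the point determined by $b$. Since $\sum_jw_{ij}=1$ and $\sum_ia_i=n$, the Jacobian is
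$$\nabla H(b)=\frac1n\sum_{i,j}w_{ij}s_ix_{ij}^\top-I=\frac1n\sum_{i,j}w_{ij}Z_{ij}.$$
For every matrix $A$ with $\|A\|_F=1$,
$$\langle A,\nabla H(b)\rangle\le\frac1n\sum_i\max_j|\langle A,Z_{ij}\rangle|\le\Big(\frac1n\sum_{i,j}\langle A,Z_{ij}\rangle^{2t}\Big)^{1/(2t)}\le\sqrt{\Lambda_t}.$$
Thus $\|\nabla H\|_F^2\le\Lambda_t$ everywhere. The Gaussian Poincaré inequality states that $\operatorname{Var}f(b)\le\mathbb{E}\|\nabla f(b)\|^2/d$ for $b\sim N(0,I/d)$. Applied to each coordinate of $H$, it gives $\mathbb{E}\|H\|^2\le\Lambda_t/d$. The independent label noise adds $\sigma^2n^{-2}\sum_i\|s_i\|^2$. ∎

The factor $1+\sigma^2$ in $Q$ leaves room for independent, centered errors of variance at most one in the offsets. For a known rule it is therefore enough to average simulated labels, using fresh hyperplanes for each bag.

Step 1 is a convex program. The function $F(Z)=\tilde{\mathbb{E}}\langle A,Z\rangle^{2t}$ is convex, because its second derivative in a direction $Z'$ is
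$$2t(2t-1)\,\tilde{\mathbb{E}}\big(\langle A,Z\rangle^{t-1}\langle A,Z'\rangle\big)^2\ge0.$$
It is also nonnegative and homogeneous of degree $2t$. Hence $\sqrt{\Lambda_t}$ is a maximum of seminorms of the array $(Z_{ij})$, and $Q$ is convex.

A semidefinite program of size $d^{O(t)}$ evaluates $\Lambda_t$ and yields a subgradient. The matrix $\tilde{\mathbb{E}}[A^{\otimes t}(A^{\otimes t})^\top]$ is positive semidefinite with trace one, so
$$\|\tilde{\mathbb{E}}A^{\otimes2t}\|_F\le1. \tag{2}$$
By (2), the choice $s_i=0$, $a_i=1$ has $Q\le m$, so the search may be confined to $\sum_i\|s_i\|^2\le mn^2$. The ellipsoid method (Grötschel et al., 1988) then carries out step 1 in time polynomial in $n$, $m$, $d^t$ and the input precision. The tolerance $1/d$ is absorbed by all our bounds. Step 5 is a linear program.

## 4. Analysis

By Lemma 6, the upper bounds in Theorems 1 and 3 follow once we exhibit a feasible $(s,a)$ with small expected $Q$. This choice may use the hidden translations, since the algorithm will do at least as well, up to its tolerance.

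### 4.1 Learning Curves

*Proof of Theorem 1.* Take $t=1$. Let $G$ be the set of bags with $\sum_j\|\mu_{ij}\|^2\le2md$. Taking the trace in (1) shows that $|G|\ge n/2$. Set $a_i=n/|G|$ on $G$ and $a_i=0$ elsewhere, and set $s_i=a_ig_i/\rho$. Then
$$Z_{ij}=a_i\big(\rho^{-1}g_i\mu_{ij}^\top+g_ig_i^\top-I\big). \tag{3}$$

Let $\|A\|_F=1$. The variables $g_i^\top A\mu_{ij}$ and $g_i^\top Ag_i-\operatorname{tr}A$ are centered and uncorrelated. The first has variance $\|A\mu_{ij}\|^2$ and the second has variance at most 2. By (1),
$$\frac1n\sum_{i,j}\mathbb{E}\langle A,Z_{ij}\rangle^2\le4m(\rho^{-2}+2)\le\frac{12m}{\rho^2}.$$

The matrices $Y_i=\sum_j\mathrm{vec}(Z_{ij})\mathrm{vec}(Z_{ij})^\top$ are independent and positive semidefinite, of dimension $D=d^2$. For any such matrices (Tropp, 2016),
$$\mathbb{E}\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb{E}Y_i\Big\|+C\log D\ \mathbb{E}\max_i\|Y_i\| .$$
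Here
$$\|Y_i\|\le\sum_j\|Z_{ij}\|_F^2\le12\big(2md\|g_i\|^2/\rho^2+m\|g_i\|^4+md\big).$$
Chi-square tail bounds give $\mathbb{E}\max_i\|Y_i\|\le Cm(d+\log n)^2/\rho^2$. Since $n\ge d$, we have $(\log n)^2\log d\le Cn$, and so
$$\mathbb{E}\Lambda_1\le\frac{Cm}{\rho^2}\Big(1+\frac{d^2\log d}{n}\Big).$$
Also $\mathbb{E}\sum_i\|s_i\|^2\le4nd/\rho^2$. Substituting both bounds into $Q$ proves the theorem. ∎

The identity matrix has squared Frobenius norm $d$, while with enough bags the adversary can alter the Jacobian by a matrix of squared norm only $O(m/\rho^2)$. The error for a random hyperplane is bounded by the ratio of the two.

### 4.2 Variation in Dimensions and Instances

The factor $m$ in Theorem 1 comes from replacing a maximum over instances by a sum. Higher powers make this replacement cheaper.

We use Theorem 1.6 of Diakonikolas et al. (2024). If $\mu$ is centered and satisfies our sub-Gaussian moment condition, then
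$$(Ct)^t\|v\|^{2t}-\mathbb{E}(\mu\cdot v)^{2t}$$
is a sum of squares in $v$. Centering is unnecessary here, since multiplying $\mu$ by a random sign preserves its even moments.

*Proof of the upper bound in Theorem 3.* Take $a_i=1$ and $s_i=g_i/\rho$, so that (3) holds. Fix $\tilde{\mathbb{E}}$ and let $F$ be as in Section 3. Let $g$ be a standard Gaussian vector and $\mu$ an independent sub-Gaussian vector. Substituting $v=A^\top g$ in the cited theorem gives
$$\mathbb{E}F(g\mu^\top)\le(Ct)^t\,\tilde{\mathbb{E}}\,\mathbb{E}_g(g^\top AA^\top g)^t .$$
By Wick's formula, the inner expectation is a sum of $(2t-1)!!$ products of traces of powers of $AA^\top$. Each product equals $\langle A^{\otimes t},\Pi A^{\otimes t}\rangle$, where $\Pi$ permutes the row indices of the $t$ factors. Its pseudoexpectation is at most one, because
$$\|A\|_F^{2t}-\langle A^{\otimes t},\Pi A^{\otimes t}\rangle=\tfrac12\|A^{\otimes t}-\Pi A^{\otimes t}\|_F^2 .$$
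Hence $\mathbb{E}F(g\mu^\top)\le(Ct)^{2t}$.

Next let $g'$ be an independent copy of $g$. The vectors $u=(g+g')/\sqrt2$ and $v=(g-g')/\sqrt2$ are independent standard Gaussians. By convexity of $F$ and the bound just proved,
$$\mathbb{E}F(gg^\top-I)\le\mathbb{E}F(gg^\top-g'g'^\top)=\mathbb{E}F(uv^\top+vu^\top)\le(Ct)^{2t}.$$
Using convexity once more, $\mathbb{E}F(Z_{ij})\le(Ct/\rho)^{2t}$ for every $\tilde{\mathbb{E}}$.

It remains to control the sampling error. Let $M=\frac1n\sum_{i,j}Z_{ij}^{\otimes2t}$. By (2),
$$\Lambda_t^t\le m(Ct/\rho)^{2t}+\|M-\mathbb{E}M\|_F .$$
The moment condition and Minkowski's inequality give $\mathbb{E}\|Z_{ij}\|_F^{4t}\le(Ctd/\rho)^{4t}$. The bags are independent and $n\ge d^{4t}$, so
$$\mathbb{E}\|M-\mathbb{E}M\|_F^2\le\frac{m^2}n(Ctd/\rho)^{4t}\le m^2(Ct/\rho)^{4t}.$$
Thus $\mathbb{E}\Lambda_t\le(\mathbb{E}\Lambda_t^t)^{1/t}\le Ct^2m^{1/t}/\rho^2$. The second term of $Q$ has mean $(1+\sigma^2)d/(\rho^2n)$, and $d/n\le1/d$. ∎

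### 4.3 Best Fit and Exact Fit

Both results of this section rest on the fact that two different hyperplanes cannot assign similar values to instances of most bags.

**Lemma 7** *Let $x_{ij}=\mu_{ij}+\rho g_i$ with any fixed $\mu_{ij}$, and let $n\ge Cd\log(nm)$. With probability at least $1-e^{-cn}$, for all $u\ne v$ at least $n/2$ bags satisfy*
$$\min_{j,j'}|x_{ij}\cdot u-x_{ij'}\cdot v|>\frac{\rho\|u-v\|}{4m^2}.$$

*Proof.* For fixed $u\ne v$, each of the $m^2$ differences is Gaussian with standard deviation $\rho\|u-v\|$. A bag therefore fails with probability at most $1/5$.

The set of failing bags is determined by the signs of $2nm^2$ linear functions of $u$, $v$ and the threshold. It thus takes at most $(Cnm^2)^{2d+1}$ values. By symmetrization and the maximal inequality for finite classes, the largest deviation of the failing fraction from its mean has expectation at most $C\sqrt{d\log(nm)/n}\le0.1$. By the bounded differences inequality, it exceeds $0.3$ with probability at most $e^{-cn}$. These tools require only that the bags be independent (Boucheron et al., 2013). ∎

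*Proof of Theorem 4.* (a) Let $\ell(v)^2=\frac1n\sum_i\min_j(y_i-x_{ij}\cdot v)^2$ and $\nu^2=\frac{\sigma^2}n\sum_i\xi_i^2$. With probability at least $1-e^{-cn}$ we have $\nu\le\sqrt2\sigma$. For a best fit $v$, Lemma 7 and the triangle inequality give
$$\frac{\rho\|v-b\|}{4\sqrt2m^2}-\nu\le\ell(v)\le\ell(b)\le\nu ,$$
which is the claim.

(b) Take $\mu_{i1}=-\mu_{i2}=\mu_i$ with independent $\mu_i\sim N(0,I/2)$, and let the first instance be primary. Almost surely, (1) holds for all large $n$. The expected loss of $v$ on one bag is
$$L(v)=\mathbb{E}\big(|\mu\cdot b+\rho\,g\cdot(b-v)+\sigma\xi|-|\mu\cdot v|\big)^2 .$$
Put $V=\mu\cdot b$. By strict Jensen's inequality and compactness, there is $\kappa=\kappa(\sigma)>0$ such that $\mathbb{E}|V||V+\sigma\xi|\ge\mathbb{E}V^2+\kappa$ whenever $1/2\le\|b\|\le2$. Adding an independent centered term to $V+\sigma\xi$ can only increase the left side. Expanding the square, we obtain for $\lambda>0$
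$$L((1+\lambda)b)-L(b)\le\lambda^2(\rho^2\|b\|^2+\mathbb{E}V^2)-2\lambda\kappa\le6\lambda^2-2\lambda\kappa .$$
At $\lambda=\kappa/6$ the last expression is $-\kappa^2/6$.

On the other hand, $\sqrt L$ is 2-Lipschitz and $L(b)\le\sigma^2$. Hence $L(v)\ge L(b)-\kappa^2/12$ on the ball of radius $\delta=\kappa^2/(48\sigma)$ around $b$. By the uniform law of large numbers on this ball, $(1+\kappa/6)b$ eventually fits the sample better than every point of the ball. ∎

Ordinary regression over all instances also fails on this example, since it converges to $\rho^2b/(\rho^2+1/2)$.

*Proof of Theorem 5.* Run all five steps of Figure 1 with $t=1$. Put $K=m/\rho$ and $\eta=(K/d)^{1/3}$. Let $\bar g_i$ be the mean of the $g_{ij}$ in bag $i$, and write
$$x_{ij}=\mu'_{ij}+\rho\bar g_i,\qquad \mu'_{ij}=\mu_{ij}+\rho(g_{ij}-\bar g_i).$$
The $\bar g_i$ are independent of the $\mu'_{ij}$. Given the latter, we are in the original model with scale $\rho/\sqrt m$.

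With probability at least $1-e^{-n/2}$ we have $\frac1{nm}\sum g_{ij}g_{ij}^\top\preceq9I$. In that case both the $\mu'_{ij}$ and the $x_{ij}$ satisfy (1) with $20I$ on the right, which changes only the constant in Theorem 1. The following therefore hold together with probability at least $0.9$.

1. $\frac1n\sum_{i,j}x_{ij}x_{ij}^\top\preceq20K\,I$.
2. $\|\hat b-b\|^2\le CK^2/d$, by Theorem 1 and Markov's inequality.
3. For every $v$, at least half the bags have $\min_j|x_{ij}\cdot v|\ge\|v\|/(4K^3)$, by Lemma 7 with $u=0$.
4. At most a fraction $CK^2\eta$ of the bags contain two values $x_{ij}\cdot b$ within $\eta$ of each other.

For the last item, condition on $b$, which has $\|b\|\ge1/2$ with probability $1-e^{-cd}$. Each difference of two values is then Gaussian with standard deviation at least $\rho/\sqrt2$, and Markov's inequality applies.

If step 4 selects a wrong instance in bag $i$, then
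$$|x_{ij_i}\cdot b-y_i|\le2\max_j|x_{ij}\cdot(\hat b-b)|.$$
So either the bag is counted in item 4 or this maximum exceeds $\eta/2$. By items 1 and 2, the fraction $f$ of wrong selections satisfies
$$f\le CK^2\eta+\frac{CK^3}{d\eta^2}\le CK^{7/3}d^{-1/3}.$$
Moving from $b$ to $b+v$ increases the objective of step 5 by at least the sum of $|x_{ij_i}\cdot v|$ over the correct bags, minus the same sum over the wrong ones. By items 1 and 3 and the Cauchy–Schwarz inequality, the increase is at least
$$n\|v\|\Big(\frac{1/2-f}{4K^3}-\sqrt{20Kf}\Big).$$
This is positive for $v\neq0$ when $d\ge CK^{28}$ with $C$ large enough. Hence $b$ is the unique minimizer. ∎

### 4.4 Runtime Complexity

We now show that no efficient learner does much better. The adversary arranges each bag as a grid along the first axis. It selects the primary instance by rounding a hidden linear function, so that the labels appear to follow a slightly different hyperplane. The true hyperplane is revealed by the rounding errors, but reading them amounts to solving CLWE.

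*Proof of Theorem 2.* Suppose that such a learner exists. Given a large CLWE dimension $k$, set
$$d=\lceil k^{4/\varepsilon}\rceil,\qquad\tau=d^{-1/2},\qquad\Gamma=2\gamma=4\sqrt k,\qquad J=\lceil\Gamma\log d\rceil,$$
$$h=\min\Big\{\sqrt{\frac m{2J^3}},\ \frac{\sqrt2\rho}{\Gamma\tau}\Big\},\qquad\theta_0=\frac{h\Gamma\tau}{\sqrt2\rho}\le1 .$$
Then $J^3=o(d^\varepsilon)$ and $2J+1\le m$. Moreover,
$$\frac{\theta_0^2}{\Gamma^2}\ge\frac{1}{4J^3}\min\Big\{1,\frac{m\tau^2}{\rho^2}\Big\}.$$
By Markov's inequality, against any adversary, randomized or not, the learner achieves
$$\|\hat b-b\|\le\frac{\theta_0}{200\,\Gamma} \tag{4}$$
with probability $1-o(1)$. Below, $\{z\}\in[-1/2,1/2)$ denotes $z$ minus its nearest integer.

**The adversary.** Draw $u\sim N(0,I_{d-1}/d)$, $v_i\sim N(0,I_{d-1})$ and $\zeta_i\sim N(0,1)$ independently. Bag $i$ consists of the points $(hl,\rho v_i)$ for $l=-J,\dots,J$, padded with copies of the point with $l=0$. Its primary instance has $l=T_i-\{T_i\}$, where
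$$T_i=\Gamma\big(\sqrt2\,v_i\cdot u+\sqrt{4-\|u\|^2}\,\zeta_i\big).$$
This choice uses neither the translations nor $b$.

With probability $1-o(1)$ we have $\|u\|\le2$. Each $T_i$ is then conditionally Gaussian with variance at most $8\Gamma^2$, so all $|T_i|\le J$ with probability $1-o(1)$.

The matrix in (1) is block diagonal. Its first entry is at most $2h^2J^3/m\le1$. Its other block is $\frac{\rho^2}n\sum_iv_iv_i^\top$, which is at most $9\rho^2I\preceq I$ with probability $1-o(1)$. On the exceptional events the adversary makes any legal choice.

**Rewriting the data.** Write $g_i=(g_{i1},g_i')$ and $b=(b_1,b')$, and put $q_i=(v_i+g_i')/\sqrt2$. The vector $\sqrt2v_i-q_i=(v_i-g_i')/\sqrt2$ is standard Gaussian and independent of $q_i$. Hence
$$T_i=\Gamma(q_i\cdot u+2\zeta_i'),$$
where $\zeta_i'$ is standard Gaussian and independent of $u$, $q_i$ and $g_{i1}$. Let
$$\theta=\theta_0b_1/\tau,\qquad r=b'+\theta u .$$
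The instances are $(hl+\rho g_{i1},\ \sqrt2\rho\,q_i)$, and the labels are
$$y_i=\rho b_1g_{i1}+\sqrt2\rho\,q_i\cdot r+hb_1\big(2\Gamma\zeta_i'-\{T_i\}\big)+\sigma\xi_i. \tag{5}$$

Consider the experiment defined by these formulas, with independent Gaussian $u,b,q_i,g_{i1},\zeta'_i,\xi_i$ and no exceptional events. Its joint law of data and $b$ is within total variation $o(1)$ of the real one. Condition on $\tau/2\le|b_1|\le\tau$, an event of constant probability. Then (4) still holds with probability $1-o(1)$, and $\theta_0/2\le|\theta|\le1$. Given $b_1$, the vectors
$$r\sim N\Big(0,\frac{1+\theta^2}dI\Big),\qquad W=u-\frac{\theta r}{1+\theta^2}\sim N\Big(0,\frac I{(1+\theta^2)d}\Big)$$
are independent.

**Simulating the data.** The distinguisher draws $b_1$ and $r$ from these laws, and draws a number $R$ from the law of $\|W\|$. With probability $1-o(1)$ we have $R\ge1/2$, that is, $\Gamma R\ge\gamma$; otherwise it rejects. It takes $n+1$ CLWE samples with $\beta=k^{-\alpha}$, where $\alpha$ is large enough that $n\beta\to0$ and $\beta\le\sigma$. It transforms them as follows.

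1. Extend each vector to $\mathbb{R}^{d-1}$ with fresh standard Gaussian coordinates.
2. Add $\sqrt{\Gamma^2R^2-\gamma^2}$ times coordinate $k+1$ to the second entry of the sample.
3. Apply one uniformly random rotation to all the vectors, and call the results $q_i$.
4. Add $\Gamma\theta\,q_i\cdot r/(1+\theta^2)$ to the second entry, and call the result $z_i$.

After the third operation, the secret vector has length $\Gamma R$ and a uniform direction, independently of the $q_i$. It therefore has the law of $\Gamma W$, and we take it as the definition of $\Gamma W$. Define $u=W+\theta r/(1+\theta^2)$ and $b'=r-\theta u$. These vectors are unknown to the distinguisher and have the required joint law. We have
$$z_i=\Gamma q_i\cdot u+e_i \pmod 1.$$

For $i\le n$, the distinguisher draws $g_{i1}$ and $\zeta_i'$ and builds the bags. It computes labels by (5), with two changes. It uses $\{z_i+2\Gamma\zeta_i'\}=\{T_i+e_i\}$ in place of $\{T_i\}$. It also replaces $\sigma\xi_i$ by fresh Gaussian noise of variance $\sigma^2-h^2b_1^2\beta^2$, which is nonnegative because $h\tau\le1$.

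The density of $\{T_i\}$ is at most 2, since $T_i$ contains the independent term $2\Gamma\zeta'_i$. Hence $\{T_i+e_i\}=\{T_i\}+e_i$ for all $i\le n$, except with probability at most $2n\beta$. The term $-hb_1e_i$ and the fresh noise add up to an independent $N(0,\sigma^2)$ variable. The simulation is thus correct up to total variation $o(1)$.

**The test.** Run the learner, let $\hat b'$ be the last $d-1$ coordinates of its output, and put $\hat u=(r-\hat b')/\theta$. Accept if
$$|\{z_{n+1}-\Gamma q_{n+1}\cdot\hat u\}|\le0.1.$$
For CLWE samples, (4) gives $\Gamma\|\hat u-u\|\le0.01$ with probability $1-o(1)$. Modulo one, the tested quantity is then a centered Gaussian of variance at most $10^{-4}+\beta^2$. The test accepts with probability at least $0.99-o(1)$.

For uniform samples, $z_{n+1}$ is uniform and independent of $q_{n+1}$ and $\hat u$, so the test accepts with probability at most $0.2$. This contradicts the CLWE assumption. ∎

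*Proof of the lower bound in Theorem 3.* Repeat the argument with $1/(2J)$ in place of $\sqrt{m/(2J^3)}$ in the definition of $h$. Condition (1) is no longer needed. The bags are independent, and they are sub-Gaussian because $hJ+\rho\sqrt p\le\sqrt p$. Now
$$\frac{\theta_0^2}{\Gamma^2}\ge\frac1{8J^2}\min\Big\{1,\frac1{\rho^2d}\Big\},$$
which again yields (4). The rest is unchanged. ∎

The proof of Theorem 2 uses $\tau$ only as the standard deviation of $b_1$. With $\tau=1$ it shows that, under the same hypotheses, no efficient learner has mean squared error $d^{-\varepsilon}$ for every hyperplane of norm at most 2. The random hyperplane in Theorem 1 therefore cannot be replaced by a worst case one.

## 5. Related Work

Dependence within bags has long been an obstacle in multiple instance classification. Blum and Kalai (1998) reduce the case of independent instances to learning with one-sided noise. Auer et al. (1998) show that an efficient learner for rectangles from arbitrary bags would also learn DNF formulas.

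For regression, Chauhan et al. (2024) prove generalization bounds for randomly drawn bags and strengthen the hardness theorem of Ray and Page to inapproximability. The closest algorithmic work is that of Gupta and Saket (2025), who learn a linear regressor from independent Gaussian instances with a uniformly random primary. Levien (2026) analyzes EM-type iterations for independent Gaussian instances under an extremal selection rule. Those analyses do not need a random hyperplane. Ours does, and in exchange it needs no model of the bags or of the selection. An algebraic approach to noiseless data is to linearize the equation $\prod_j(y-x_j\cdot b)=0$, as Vidal et al. (2003) do for switched systems, but this introduces $\binom{d+m}{m}$ unknowns.

Several of our ingredients come from elsewhere. Perturbing an adversarial input is the smoothed analysis of Spielman and Teng (2004). Averaging labels against a Gaussian score is the average derivative method (Stoker, 1986). Hall and Li (1993) showed that most directions in high dimension behave almost as they would under a Gaussian design. Choosing the weights of a linear estimator by a convex program is familiar from minimax linear estimation (Hirshberg & Wager, 2021). Moment certificates that control every selection from a sample are standard in robust statistics (Hopkins & Li, 2018; Kothari et al., 2018). CLWE is due to Bruna et al. (2021), and Song et al. (2021) used it to prove hardness of regression with a periodic link. To our knowledge, the instrument program, its guarantee for all pooling rules with known offsets, and the matching lower bound are new.

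## 6. Conclusion and Future Work

We have shown that, for randomly translated bags and an independent Gaussian hyperplane, multiple instance regression can be solved accurately in polynomial time when $m$ is small compared with $\rho^2d$. The correlation within bags and the choice of primary instances may be arbitrary. Under the CLWE assumption, and in the parameter range of Theorem 2, the error we obtain is optimal up to an arbitrarily small power of $d$. The best fit hyperplane is accurate when the label noise is small compared with $\rho/m^2$, but it can be inconsistent at any fixed noise level.

Several questions remain. Theorem 2 needs bags of size $d^{\varepsilon}$, and it does not cover independently perturbed instances, for which the exponent in Theorem 5 is surely far from the truth. Rules that depend on the instance values and have unknown offsets lie outside our model. Finally, we have reported no experiments. The program for $t=1$ involves a $d^2\times d^2$ matrix, so a faster solver will be needed for large data sets. Since $Q$ is computed without labels, such a solver could evaluate our guarantee for a library of molecules before any activity is measured.
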